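# A Generalization Bound for Edit Similarity Learning without Uniform Stability

Claude

*Autonomous unpublished manuscript*

> **Abstract.** The central guarantee of Bellet's thesis *Supervised Metric Learning with Generalization Guarantees* bounds the true risk of the edit costs learned by GESL. Its proof goes through uniform stability. We give a shorter proof, which compares the learned matrix with one deterministic matrix and applies concentration only there. We keep the assumptions on the loss and the constants, and the $O(1/n)$ term of the bound disappears. The original proof uses two properties of the training pairs that its statement omits. We make them explicit and show that the bound is false without either of them.

## 1 Introduction

Metric learning algorithms are trained on pairs of examples. Two kinds of dependence complicate their analysis: different pairs share examples, and the learned metric depends on the pairs on which it is evaluated. Bellet (2013, Chapter 5), based on joint work with Habrard and Sebban (2012), addresses both for the edit similarity learning method GESL. The result, titled "Generalization bound for GESL$_L$", has rate $O(1/\sqrt n)$, covers general convex Lipschitz losses and does not depend on the alphabet size. We take it as the main theorem of the thesis. The later chapters, on bilinear similarities and on robustness, contain separate results that we do not treat.

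The original proof follows Bousquet and Elisseeff (2002) and Jin et al. (2009). It needs four intermediate results before McDiarmid's inequality can be applied: a perturbation inequality, uniform stability, a bound on the expected estimation error, and a bound on the variation of that error. London et al. (2013) give a compact argument of the same kind for pairs chosen independently of the data, but they assume stability and import the variation bound. Lei et al. (2020) and, for single examples, Nguyen-Cung and Nguyen (2026) obtain sharper bounds by adding moment inequalities to stability. The Rademacher analysis of Cao et al. (2016) does without stability, but uses symmetrization and contraction, all possible pairs, and losses built on a linear function of the matrix.

In this paper, we replace the four intermediate results by one comparison between the learned matrix and the minimizer of the expected objective. After this comparison, only averages of *fixed* functions over the training pairs remain. We never compare matrices learned from two samples, and we never exchange training and test examples.

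The comparison inequality (Lemma 4) is not new. It comes from the theory of support vector machines (Zhang, 2001; De Vito et al., 2004), where it is combined with concentration in Hilbert space to obtain oracle inequalities (Steinwart and Christmann, 2008, Chapters 5 and 6). Christmann and Zhou (2016) use a pairwise version to study statistical robustness. Our contribution is to show that it yields the GESL bound directly, with the original constants, with admissibility required only at learned matrices, and with pairs that may depend on the data.

Section 2 describes the setting and the bound. Section 3 proves it, specializes it to the hinge loss and discusses the conditions on the pairs. Section 4 concludes. Two textbook facts are proved in the appendix.

**Notation.** Matrices are written in bold, with Frobenius norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The space $\mathcal Z$ of labeled examples $z=(x,y)$ consists of strings or trees over a finite alphabet, with $y\in\{-1,1\}$. It is therefore countable. We write $p=(z,z')$ for a pair, and take $\delta\in(0,1)$.

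## 2 Learning the Edit Costs

### 2.1 General Formulation

Let $\mathcal T=(z_1,\dots,z_n)$ be drawn i.i.d. from $P$. A pairing rule assigns to each example $n_{\mathcal L}=\alpha n$ landmarks from $\mathcal T$, where $0<\alpha\le1$. This produces a multiset $\mathcal P_{\mathcal T}$ of $nn_{\mathcal L}$ training pairs. The empirical and true risks of a cost matrix $\mathbf C$ are

$$
R_{\mathcal T}(\mathbf C)=\frac1{nn_{\mathcal L}}\sum_{p\in\mathcal P_{\mathcal T}}\ell(\mathbf C,p),
\qquad
R(\mathbf C)=\mathbb E_{p\sim P\otimes P}[\ell(\mathbf C,p)].
$$

Given $\beta>0$, GESL$_L$ returns the minimizer $\mathbf C_{\mathcal T}$ of $R_{\mathcal T}(\mathbf C)+\beta\|\mathbf C\|^2$. We allow the minimization to be over any nonempty closed convex set $\mathcal C$, such as all matrices or the nonnegative ones.

**Definition 1.** The loss is *$k$-lipschitz* if $|\ell(\mathbf C,p)-\ell(\mathbf C',p)|\le k\|\mathbf C-\mathbf C'\|$ for all $\mathbf C,\mathbf C',p$. It is *$(\sigma,m)$-admissible* at $\mathbf C$ if it is convex in its first argument and, for any four examples,

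$$
|\ell(\mathbf C,z_1,z_2)-\ell(\mathbf C,z_3,z_4)|\le\sigma|y_1y_2-y_3y_4|+m .
$$

Throughout, $\ell$ is $k$-lipschitz and is $(\sigma,m)$-admissible at every learned matrix $\mathbf C_{\mathcal T}$. We set

$$
a=k^2/\beta,\qquad b=2\sigma+m .
$$

Any two values of $\ell(\mathbf C_{\mathcal T},\cdot)$ differ by at most $b$. Together with the lipschitz property, this makes all risks finite.

The bound of the thesis states that, with probability at least $1-\delta$,

$$
R(\mathbf C_{\mathcal T})\le R_{\mathcal T}(\mathbf C_{\mathcal T})+\frac{2\kappa}{n}+\Big(2\kappa+\frac{2+\alpha}{\alpha}\,b\Big)\sqrt{\frac{\ln(2/\delta)}{2n}},
\qquad
\kappa=\frac{2(2+\alpha)k^2}{\alpha\beta}. \tag{1}
$$

### 2.2 Pairing Strategy

Let $Q$ be the law of a pair obtained by drawing $\mathcal T$ and then a uniform element of $\mathcal P_{\mathcal T}$. For every fixed $\mathbf C$,

$$
R_Q(\mathbf C):=\mathbb E_{p\sim Q}[\ell(\mathbf C,p)]=\mathbb E_{\mathcal T}[R_{\mathcal T}(\mathbf C)].
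$$

**Definition 2.** A pairing has *influence $\lambda$* if replacing one example changes at most a fraction $\lambda/n$ of the training pairs. It is *unbiased* if $R_Q=R$.

Both properties are used in the original proof (Bellet, 2013, Appendix B.1). It counts at most $2n+n_{\mathcal L}$ changed pairs per replacement, which is influence $(2+\alpha)/\alpha$. It also exchanges a training pair with two fresh independent examples, which presupposes unbiasedness. Section 3.3 shows that neither property can be dropped from (1).

## 3 Theoretical Analysis

We first compare $\mathbf C_{\mathcal T}$ with a deterministic matrix (Lemma 4). This gives a bound for any pairing of influence $\lambda$ (Theorem 6), from which (1) follows (Corollary 7).

### 3.1 Generalization Bound for General Loss Functions

We use the usual first-order optimality condition. For a differentiable loss and no constraint, it says that the gradient vanishes at the minimum.

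**Proposition 3 (First-order condition).** *Let $\mu$ be a distribution on pairs, and let $\mathbf C_\mu$ minimize $\mathbb E_{p\sim\mu}[\ell(\mathbf C,p)]+\beta\|\mathbf C\|^2$ over $\mathcal C$. There are subgradients $\mathbf G(p)$ of $\ell(\cdot,p)$ at $\mathbf C_\mu$ such that*

$$
\big\langle\mathbb E_{p\sim\mu}[\mathbf G(p)]+2\beta\mathbf C_\mu,\ \mathbf C-\mathbf C_\mu\big\rangle\ge0\qquad\text{for all }\mathbf C\in\mathcal C .
$$

*Proof.* See Appendix A.1. ∎

Take $\mu=Q$, call the minimizer $\mathbf C_*$, and fix the corresponding subgradients $\mathbf G(p)$. These objects do not depend on the sample, and $\|\mathbf G(p)\|\le k$. Define

$$
\mathbf G_{\mathcal T}=\frac1{nn_{\mathcal L}}\sum_{p\in\mathcal P_{\mathcal T}}\mathbf G(p),
\qquad
\bar{\mathbf G}=\mathbb E_{p\sim Q}[\mathbf G(p)]=\mathbb E[\mathbf G_{\mathcal T}],
\qquad
V_{\mathcal T}=\|\mathbf G_{\mathcal T}-\bar{\mathbf G}\| .
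$$

**Lemma 4 (Comparison).** *For every sample $\mathcal T$ and every pair $p$,*

$$
|\ell(\mathbf C_{\mathcal T},p)-\ell(\mathbf C_*,p)|\le\frac{k}{2\beta}V_{\mathcal T}.
$$

*Proof.* Let $\mathbf U=\mathbf C_{\mathcal T}-\mathbf C_*$. The first-order conditions at $\mathbf C_*$ and $\mathbf C_{\mathcal T}$ give

$$
\langle\bar{\mathbf G}+2\beta\mathbf C_*,\mathbf U\rangle\ \ge\ 0\ \ge\ \langle\mathbf H+2\beta\mathbf C_{\mathcal T},\mathbf U\rangle
$$

for some subgradient $\mathbf H$ of $R_{\mathcal T}$ at $\mathbf C_{\mathcal T}$. Since $\mathbf G_{\mathcal T}$ is a subgradient of $R_{\mathcal T}$ at $\mathbf C_*$, we have $\langle\mathbf G_{\mathcal T},\mathbf U\rangle\le R_{\mathcal T}(\mathbf C_{\mathcal T})-R_{\mathcal T}(\mathbf C_*)\le\langle\mathbf H,\mathbf U\rangle$. Hence

$$
2\beta\|\mathbf U\|^2\le\langle\bar{\mathbf G}-\mathbf H,\mathbf U\rangle\le\langle\bar{\mathbf G}-\mathbf G_{\mathcal T},\mathbf U\rangle\le V_{\mathcal T}\|\mathbf U\| .
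$$

Thus $\|\mathbf U\|\le V_{\mathcal T}/(2\beta)$, and the lipschitz property gives the claim. ∎

The probabilistic input is the bounded differences inequality, in its variance form (a case of the Efron–Stein inequality) and its tail form.

**Proposition 5 (Bounded differences).** *Let $f(\mathcal T)$ take values in a Euclidean space and move by at most $c$ when one example is replaced.*

1. *We have $\mathbb E\|f-\mathbb Ef\|^2\le nc^2/2$.*
2. *(McDiarmid, 1989.) If $f$ is real-valued, then $f\le\mathbb Ef+c\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

Part 1 is proved in Appendix A.2.

**Theorem 6 (Generalization bound).** *If the pairing has influence $\lambda$, then with probability at least $1-\delta$,*

$$
R_Q(\mathbf C_{\mathcal T})\le R_{\mathcal T}(\mathbf C_{\mathcal T})+\lambda\,(4a+b)\sqrt{\frac{\ln(2/\delta)}{2n}} .
$$

*Proof.* Applying Lemma 4 inside each of the two risks gives

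$$
R_Q(\mathbf C_{\mathcal T})-R_{\mathcal T}(\mathbf C_{\mathcal T})\ \le\ \Phi_{\mathcal T}:=R_Q(\mathbf C_*)-R_{\mathcal T}(\mathbf C_*)+\frac k\beta V_{\mathcal T}.
$$

*Mean of $\Phi_{\mathcal T}$.* The difference of risks has mean zero, because $\mathbf C_*$ is deterministic. One replacement moves $\mathbf G_{\mathcal T}$, and hence $V_{\mathcal T}$, by at most $2k\lambda/n$. Proposition 5(1), applied to $\mathbf G_{\mathcal T}$, gives $\mathbb E[V_{\mathcal T}]\le2k\lambda/\sqrt{2n}$. So $\mathbb E[\Phi_{\mathcal T}]\le2a\lambda/\sqrt{2n}$.

*Differences of $\Phi_{\mathcal T}$.* Since $\mathbb E[V_{\mathcal T}^2]\le\mathbb E\|\mathbf G_{\mathcal T}\|^2\le k^2$, some sample $\mathcal T_0$ has $V_{\mathcal T_0}\le k$. By Lemma 4, $\ell(\mathbf C_*,\cdot)$ is uniformly within $a/2$ of $\ell(\mathbf C_{\mathcal T_0},\cdot)$, so any two of its values differ by at most $b+a$. One replacement therefore moves $\Phi_{\mathcal T}$ by at most

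$$
(b+a)\frac\lambda n+2a\frac\lambda n=(b+3a)\frac\lambda n .
$$

By Proposition 5(2), with probability at least $1-\delta$,

$$
\Phi_{\mathcal T}\le\frac{\lambda}{\sqrt{2n}}\Big(2a+(b+3a)\sqrt{\ln(1/\delta)}\Big).
$$

The theorem follows because, by the Cauchy–Schwarz inequality,

$$
2+3\sqrt{\ln(1/\delta)}\le\sqrt{\tfrac4{\ln2}+9}\ \sqrt{\ln2+\ln(1/\delta)}\le4\sqrt{\ln(2/\delta)} .\qquad∎
$$

**Corollary 7 (Generalization bound for GESL$_L$).** *The bound (1) holds, even without the term $2\kappa/n$, in each of the following cases:*

1. *The pairing is unbiased and has influence $(2+\alpha)/\alpha$.*
2. *The indices of the landmarks are chosen independently of the data. An example may be its own landmark, as happens when all $n^2$ pairs are used.*

*Proof.* Case 1 is Theorem 6 with $\lambda=(2+\alpha)/\alpha$, for which $4a\lambda=2\kappa$.

In case 2, condition on the indices and put $s=\sqrt{\ln(2/\delta)/(2n)}$. If $n\le2$, then $\frac{2+\alpha}\alpha s>1$ and the claim follows from $R(\mathbf C_{\mathcal T})-R_{\mathcal T}(\mathbf C_{\mathcal T})\le b$. Let $n\ge3$, so that $1/n\le s$. Each index occurs in at most $n+n_{\mathcal L}$ pairs, so Theorem 6 applies with $\lambda=(1+\alpha)/\alpha$. Pairs with distinct indices have law $P\otimes P$, and the others form a fraction at most $1/(\alpha n)$. Hence $R(\mathbf C_{\mathcal T})-R_Q(\mathbf C_{\mathcal T})\le b/(\alpha n)\le bs/\alpha$. Adding the two bounds gives the claim. ∎

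### 3.2 Generalization Bound for the Hinge Loss

Suppose that strings have length at most $W$. Let $\mathbf N(p)$ count the operations of each type in the Levenshtein script of $p$, so that $\|\mathbf N(p)\|\le W$. Let $\mathcal C$ be the set of nonnegative matrices, and

$$
\ell(\mathbf C,p)=\begin{cases}[B_1-\langle\mathbf C,\mathbf N(p)\rangle]_+&\text{if }y\ne y',\\ [\langle\mathbf C,\mathbf N(p)\rangle-B_2]_+&\text{if }y=y',\end{cases}
$$

where $0\le B_2\le\ln2\le B_1$ and $B_1-B_2=\eta_\gamma$. We hold $B_1$ and $B_2$ fixed, as the lipschitz lemma of the thesis does. Optimizing them as additional unregularized variables is not an instance of GESL$_L$, and we make no claim about that variant.

**Corollary 8.** *Let $B_\gamma=\max(\eta_\gamma,\ln2)$. For this loss and the pairings of Corollary 7, the bound (1) holds with the constants of the thesis, $k=W$ and $b=2W\sqrt{B_\gamma/\beta}+3B_\gamma$.*

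*Proof.* The loss is convex and $W$-lipschitz. Comparing the objective at $\mathbf C_{\mathcal T}$ and at $\mathbf 0$ gives $\beta\|\mathbf C_{\mathcal T}\|^2\le B_1\le2B_\gamma$. Thus $0\le\ell(\mathbf C_{\mathcal T},p)\le\max(B_1,W\|\mathbf C_{\mathcal T}\|)\le b$, and the loss is $(0,b)$-admissible at every learned matrix. ∎

### 3.3 Discussion

Read literally, the statement in the thesis allows any pairing rule. In that generality it is false. The counterexamples below use losses with values in $\{0,1\}$ that do not depend on $\mathbf C$. Such losses satisfy Definition 1, so (1) would bound $R-R_{\mathcal T}$ by $O(1/\sqrt n)$.

For the first two, take uniform labels, $n$ even, $\alpha=1/2$ and $\ell=\mathbf 1[y'=1]$, so that $R=1/2$. Sort the sample with label $t$ first, breaking ties by index, and use the first $n/2$ examples as landmarks for every example.

- **Unbiasedness cannot be dropped.** Let $t=-1$. A replacement changes at most one landmark, hence at most $n+n_{\mathcal L}$ pairs, so the influence condition holds. Yet $R_{\mathcal T}\to0$ in probability.
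- **The influence condition cannot be dropped.** Let $t=y_1$. Flipping all labels turns $R_{\mathcal T}$ into $1-R_{\mathcal T}$, so the pairing is unbiased. Yet $R_{\mathcal T}\to0$ in probability on the event $y_1=-1$, and (1) fails for $\delta<1/2$.
- **Class-balanced pairings can be biased.** Both strategies in the experiments of the thesis take half of the landmarks from each class. Let $\Pr[y=1]=1/4$, $\alpha=1/4$ and $\ell=\mathbf 1[y=y']$, with $n$ a multiple of $8$. With probability tending to one, both classes are large enough to form the pairs. Then $R_{\mathcal T}=1/2$, whereas $R=5/8$.

London et al. (2013) already note that choosing pairs from the data can introduce bias, and exclude it by assumption. For a biased pairing of influence $\lambda$, Theorem 6 remains valid: it controls the risk on pairs drawn in the same way as the training pairs.

## 4 Conclusion

We proved the GESL$_L$ bound, with its original constants, under the conditions on which the original proof relies. The argument consists of one comparison with a deterministic matrix, followed by bounded differences at that matrix. Stability can be avoided because its $O(1/n)$ control of the expected estimation error is more than (1) requires. Since $\ln(2/\delta)\ge\ln2$, the deviation term absorbs an expectation of order $1/\sqrt n$, and a variance bound provides this.

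The proof of Theorem 6 does not use the fact that a training item consists of two examples. It applies equally to triplets, provided that the loss has oscillation at most $b$ at the learned matrices. It does use the strong convexity of the regularizer, so sparsity-inducing norms remain outside its scope.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

Let $R_\mu=\sum_p\mu(p)\ell(\cdot,p)$. By the optimality condition for a finite convex function on a convex set (Rockafellar, 1970, Theorem 27.4), some $\mathbf S\in\partial R_\mu(\mathbf C_\mu)$ satisfies $\langle\mathbf S+2\beta\mathbf C_\mu,\mathbf C-\mathbf C_\mu\rangle\ge0$ for all $\mathbf C\in\mathcal C$. It remains to check the sum rule

$$
\partial R_\mu(\mathbf C_\mu)=\Big\{\sum_p\mu(p)\mathbf G(p):\ \mathbf G(p)\in\partial\ell(\mathbf C_\mu,p)\Big\}.
$$

Both sides are convex and compact, the right side being a continuous image of a product of compact subsets of the ball of radius $k$. The support function of a subdifferential is the directional derivative (ibid., Theorem 23.4). The two support functions are therefore $R_\mu'(\mathbf C_\mu;\cdot)$ and $\sum_p\mu(p)\ell'(\mathbf C_\mu,p;\cdot)$, which agree by dominated convergence. ∎

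### A.2 Proof of Proposition 5(1)

We have $f-\mathbb Ef=\sum_i\Delta_i$, where the increments $\Delta_i=\mathbb E[f\mid z_1,\dots,z_i]-\mathbb E[f\mid z_1,\dots,z_{i-1}]$ are orthogonal. Given $z_1,\dots,z_{i-1}$, the increment $\Delta_i$ is a centered function of $z_i$ whose values are within $c$ of each other. If $\Delta_i'$ is a conditionally independent copy, then $\mathbb E\|\Delta_i\|^2=\frac12\mathbb E\|\Delta_i-\Delta_i'\|^2\le c^2/2$. Summing over $i$ gives the result. ∎
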